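# Exact Approximation Thresholds for Maximum Capture Problems under Nested and Network GEV Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy heuristic for the maximum capture problem has the same $1-1/e$ guarantee under every generalized extreme value (GEV) model, however strongly the utilities are correlated. We ask whether correlation is really free, and we determine its computational cost. Consider network GEV models, including the nested and cross-nested logit, with nest parameters at most $\mu$. Suppose that no single new facility can win more than a share $\rho$ of a zone. We show that the best ratio achievable in randomized polynomial time is, unless $\mathrm{NP}\subseteq\mathrm{BPP}$,

$$\alpha(\mu,\rho)=\mathbb E\left[\frac{N^{1/\mu}}{1-\rho+\rho N^{1/\mu}}\right],\qquad N\sim\mathrm{Poisson}(1).$$

This exceeds $1-1/e$, and greedy followed by bounded exchanges does not attain it. We also study the demand left to the competitor, whose minimum is $\ell^*$. If the competitor's utility is independent of the others, we find the best guarantee for every value of $\ell^*$, and it is within a constant factor of $\ell^*$. If the competitor shares nests with the new facilities, the best guarantee has order $(\ell^*)^{1/\mu}$, and we find its leading constant.

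## 1. Introduction

In the maximum capture problem (MCP), a firm opens $C$ facilities to win as much demand as possible from a competitor, and customers choose by maximizing random utilities. Dam, Ta and Mai (2021) moved the problem from the multinomial logit (MNL) to the whole GEV family. They proved that the objective remains monotone and submodular, so that greedy has ratio $1-1/e$ (Nemhauser et al. 1978). They also proposed GGX, which follows greedy with two local search phases.

This guarantee does not depend on the correlation structure. Without further information it cannot, because an MNL with extreme utilities already imitates maximum coverage. That construction, however, needs a single new facility to take almost all the customers of a zone. This suggests the question studied here: *when no facility is that dominant, does correlation make the MCP harder, and by how much?*

**Our contributions:** We give one algorithm, prove that it is optimal, and evaluate its guarantee in three settings.

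- *Captured demand* (Theorem 3). The threshold is $\alpha(\mu,\rho)$. The depth of the network, overlaps between nests, and the position of the competitor have no effect on it. As $\rho\to0$, it tends to $1$ under the MNL, but only to $0.837$ for $\mu=1.5$, the largest nest parameter in the experiments of Dam et al.
- *Lost demand with an independent competitor* (Theorem 4). This is the model of Dam et al. We determine the best guarantee at every optimal value, and hence the best approximation factor.
- *Lost demand with shared nests* (Theorem 5). No constant factor is possible when $\mu>1$. As $\ell^*\to0$, the best guarantee is asymptotic to $(\ell^*)^{1/\mu}/(e\,\mathbb E N^{1/\mu})$.

**Literature review:** Benati and Hansen (2002) studied the MCP under the MNL. Exact methods are available for the nested logit (Méndez-Vogel et al. 2023) and the cross-nested logit (Le et al. 2024). The latter paper proves NP-hardness for one zone and advocates placing competitors inside the nests. Legault and Frejinger (2022) write the MCP under any random utility model as a coverage problem. They note that $1-1/e$ is tight for GGX, on instances they regard as artificial. We know of no earlier threshold in terms of nest parameters, for either captured or lost demand.

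The closest results concern *concave coverage*, in which an element covered $k$ times is worth $\varphi(k)$. Dudycz et al. (2020) and Barman et al. (2021) show that its threshold is a Poisson expectation, and Fahrbach et al. (2026) give a faster algorithm. These results cover the MCP with one nest and equal nonzero attractions, so the hardness half of Theorem 3 also follows from them. The new part of that theorem is that arbitrary utilities and networks cost nothing more. Ekbatani et al. (2026) obtain a related guarantee for ride-hailing with bounded acceptance probabilities. Bai et al. (2018) maximize layered concave functions, without matching hardness. Curvature bounds (Sviridenko et al. 2017) do not improve on $1-1/e$ here, since the curvature can approach one with $\mu$ and $\rho$ fixed.

We borrow four tools: concave Poisson rounding (Dughmi et al. 2011), positive stable mixtures (Cardell 1997, Fougères et al. 2009), pipage rounding (Ageev and Sviridenko 2004), and the theorem of Feige (1998) in the form given by Ezra et al. (2023).

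**Paper outline:** Section 2 sets up the models. Section 3 presents the algorithm and the matching reduction, and Section 4 derives the thresholds. Section 5 gives numerical values and a comparison with GGX. Section 6 concludes.

**Notation:** Vectors are bold, $[m]=\{1,\dots,m\}$, $\mathbf e^j$ is a unit vector, and $\mathbf 1_S$ is the indicator vector of $S$. The variables $N,N_1,N_2,\dots$ are independent and Poisson with mean one. We write $W=N^{1/\mu}$, $W_j=N_j^{1/\mu}$ and $a_\mu=\mathbb EW$. Note that $W\in\{0\}\cup[1,\infty)$ and $1-1/e<a_\mu\le1$. The vector $\mathbf N^O$ has entries $N_j$ for $j\in O$ and zero elsewhere.

## 2. GEV Models of Finite Order and the Maximum Capture Problem

### 2.1 GEV Models of Finite Order

The alternatives are the competitor $0$ and the locations $1,\dots,m$. Alternative $j$ has utility $v_j+\epsilon_j$ and *attraction* $Y_j=e^{v_j}$. In a GEV model with generating function $G$,

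$$\Pr(\epsilon_j\le t_j\ \forall j)=\exp\big(-G(e^{-t_0},\dots,e^{-t_m})\big),$$

and $j$ is chosen with probability $Y_j\partial_jG(\mathbf Y)/G(\mathbf Y)$ (McFadden 1978). An alternative with zero attraction is absent. Derivatives refer to the generating function of the alternatives that are present.

**Remark 1.** We use the following standard properties.

1. $G$ is continuous, is homogeneous of degree one, and tends to infinity with each coordinate.
2. $(-1)^{k-1}\partial_{j_1\cdots j_k}G\ge0$ for distinct $j_1,\dots,j_k$.
3. $\sum_jY_j\partial_jG=G$ and $\sum_kY_k\partial_{jk}G=0$.
4. $G$ is convex. Indeed, by 2 and 3, the symmetric matrix $(Y_jY_k\partial_{jk}G)$ has nonpositive off-diagonal entries and zero row sums, so it is positive semidefinite.

**Definition 1.** Let $1\le\mu<\infty$. A GEV model has *order $\mu$* if some random vector $\mathbf Z$ with positive entries satisfies

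$$e^{-G(\mathbf Y)}=\mathbb E\exp\Big(-\sum_{j=0}^mZ_jY_j^\mu\Big)\qquad\text{for all }\mathbf Y\ge0. \tag{1}$$

Equivalently, $\epsilon_j=(\ln Z_j+\gamma_j)/\mu$, where the $\gamma_j$ are standard Gumbel variables independent of each other and of $\mathbf Z$. Thus every utility contains a private noise term of scale $1/\mu$.

A *network GEV model* (Daly and Bierlaire 2006) is given by a rooted acyclic digraph whose leaves are the alternatives. Each internal node $k$ has a parameter $\mu_k\ge1$, and these parameters do not decrease along arcs. Set $H_j=Y_j$ at the leaves and $H_k=(\sum_c a_{kc}H_c^{\mu_k})^{1/\mu_k}$ elsewhere, summing over children with weights $a_{kc}>0$. Then $G=H_{\rm root}$. The MNL, nested logit and cross-nested logit are special cases. The next lemma is the known stable mixture construction.

**Lemma 1.** *A network GEV model with all $\mu_k\le\mu$ has order $\mu$.*

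*Proof.* Call $h$ an exponent if $e^{-th(\mathbf x)}=\mathbb Ee^{-\mathbf Z(t)\cdot\mathbf x}$ for some coordinatewise nondecreasing Lévy process $\mathbf Z(t)$. Each coordinate function is an exponent. Nonnegative combinations of exponents are exponents, by adding independent processes. If $h$ is an exponent and $0<\theta\le1$, then so is $h^\theta$, by a time change with an independent $\theta$-stable subordinator.

Put $x_j=Y_j^\mu$ and give each leaf the parameter $\mu$. Since $H_k^{\mu_k}=\sum_ca_{kc}(H_c^{\mu_c})^{\mu_k/\mu_c}$, induction shows that every $H_k^{\mu_k}$ is an exponent in $\mathbf x$. Hence so is $G$. The entries of $\mathbf Z(1)$ are almost surely positive because $G$ tends to infinity with each coordinate. ∎

### 2.2 The Maximum Capture Problem

Zone $i\in I$ has demand $q_i$, where $\sum_iq_i=1$. It has attractions $\mathbf Y^i$ and a generating function $G^i$ of order $\mu$, scaled so that $Y^i_0=1$ and $G^i(\mathbf e^0)=1$. We omit $i$ when working in one zone.

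The competitor is *independent* if $G(\mathbf Y)=Y_0+G(0,Y_1,\dots,Y_m)$, which is the model of Dam et al. In general, alternative $0$ may belong to several nests, representing rival facilities in each.

For $\mathbf n\in\mathbb R^m_+$, let

$$\mathbf Y[\mathbf n]=(1,\;n_1^{1/\mu}Y_1,\dots,n_m^{1/\mu}Y_m),$$

and let $P_j(\mathbf n)$ be the probability of choosing $j$ under these attractions. For integer $\mathbf n$, this amounts to opening $n_j$ copies of location $j$ in a nest with parameter $\mu$. Define

$$f(\mathbf n)=\sum_iq_i\big(1-P_0^i(\mathbf n)\big),\qquad f(S)=f(\mathbf 1_S).$$

The MCP asks for $f^*=\max_{|S|\le C}f(S)$, where $1\le C\le m$. We assume $f^*>0$, and write $\ell^*=1-f^*$ for the minimum *lost demand*.

For $0<\rho<1$, let $\mathrm{MCP}(\mu,\rho)$ be the class of instances with $P^i_j(\mathbf e^j)\le\rho$ for all zones $i$ and locations $j$. Put $y=\rho/(1-\rho)$. We treat $\mu$ and $\rho$ as fixed rational constants, and count an evaluation of $f$ as one step.

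**Lemma 2 (Product form).** *In each zone, with $\xi_j=Z_jY_j^\mu$ and $n_0=1$,*

$$P_j(\mathbf n)=\mathbb E\,\frac{n_j\xi_j}{\sum_{k=0}^mn_k\xi_k}. \tag{2}$$

*Moreover, there is a random vector $\boldsymbol\pi\in[0,1)^m$ such that*

$$f(\mathbf n)=1-\mathbb E\prod_{j=1}^m(1-\pi_j)^{n_j}. \tag{3}$$

*Proof.* Conditional on $\mathbf Z$, the utilities multiplied by $\mu$ are $\ln(n_j\xi_j)+\gamma_j$. This is an MNL model, which gives (2). Next, draw a zone with probabilities $q_i$, draw its $\mathbf Z$, and draw an independent exponential variable $\tau$ of mean one. Set $\pi_j=1-e^{-\tau\xi_j/\xi_0}$. Then (3) follows from (2) and $\mathbb Ee^{-\tau s}=1/(1+s)$. ∎

In particular $f$ is monotone, so some optimal set has exactly $C$ elements.

## 3. A Poisson Relaxation and Its Optimality

The relaxation of Dam et al. multiplies $Y_j$ by $x_j$ and is not concave in general. We instead let $x_j$ be the expected number of copies of $j$. For $\mathbf x\ge0$, let $\mathbf n$ have independent entries $n_j\sim\mathrm{Poisson}(x_j)$, and set $F(\mathbf x)=\mathbb Ef(\mathbf n)$. By (3),

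$$F(\mathbf x)=1-\mathbb Ee^{-\boldsymbol\pi\cdot\mathbf x},\qquad \partial_jF(\mathbf x)=\mathbb E\big[f(\mathbf n+\mathbf e^j)-f(\mathbf n)\big]. \tag{4}$$

Thus $F$ is nondecreasing and concave, and $F(\mathbf 1_O)=\mathbb Ef(\mathbf N^O)$.

### 3.1 The Algorithm

Let $X=\{\mathbf x\in[0,1]^m:\sum_jx_j=C\}$ and $b=\max_jf(\{j\})$.

> **Algorithm 1 (Poisson ascent and rounding).**
>
> 1. Given $\varepsilon\in(0,1)$, set $T=\lceil mC/\varepsilon^2\rceil$, $\eta=\varepsilon/(mb)$ and $\mathbf x^1=(C/m)\mathbf 1$.
> 2. For $t=1,\dots,T$, draw independent $n_j\sim\mathrm{Poisson}(x_j^t)$ and compute $d_j^t=f(\mathbf n+\mathbf e^j)-f(\mathbf n)$ for all $j$. Let $\mathbf x^{t+1}$ be the Euclidean projection of $\mathbf x^t+\eta\mathbf d^t$ onto $X$.
> 3. Start from $\bar{\mathbf x}=T^{-1}\sum_{t\le T}\mathbf x^t$. While there are two fractional coordinates $j,k$, move along $\pm(\mathbf e^j-\mathbf e^k)$ until one becomes integral. Choose the sign at random so that the move has mean zero. Return the resulting set $S$.

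The algorithm does not need the network, the law of $\mathbf Z$, or $\rho$. Its output opens each location at most once.

**Theorem 1.** *Algorithm 1 uses $O(m^2C/\varepsilon^2)$ evaluations of $f$ and returns a set of size $C$. For every set $O$ of size $C$,*

$$\mathbb Ef(S)\ge F(\mathbf 1_O)-\varepsilon f^*.$$

*Proof.* By (3), $0\le d_j^t\le\mathbb E\pi_j\le b\le f^*$. We follow the usual analysis of projected gradient steps (Zinkevich 2003). Projection is nonexpansive, so

$$\|\mathbf x^{t+1}-\mathbf 1_O\|^2\le\|\mathbf x^t-\mathbf 1_O\|^2-2\eta\,\mathbf d^t\cdot(\mathbf 1_O-\mathbf x^t)+\eta^2mb^2.$$

Sum over $t$ and use $\|\mathbf x^1-\mathbf 1_O\|^2\le C$. Since $\mathbb E[\mathbf d^t\mid\mathbf x^t]=\nabla F(\mathbf x^t)$ and $F$ is concave,

$$F(\mathbf 1_O)-\mathbb EF(\bar{\mathbf x})\le\frac C{2\eta T}+\frac{\eta mb^2}2\le\varepsilon b.$$

Now let $\Phi(\mathbf x)=1-\mathbb E\prod_j(1-\pi_jx_j)$. On $X$, this function is at least $F$, agrees with $f$ at binary points, and is convex along each direction $\mathbf e^j-\mathbf e^k$. No move in Step 3 therefore decreases its expectation. The coordinates always sum to $C$, so Step 3 ends at a binary point within $m$ moves. Hence $\mathbb Ef(S)\ge\mathbb E\Phi(\bar{\mathbf x})\ge\mathbb EF(\bar{\mathbf x})$. ∎

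### 3.2 Matching Hardness

We show that every gap between $f(\mathbf 1_O)$ and $F(\mathbf 1_O)$ can be turned into a hardness gap. We use the following result.

**Proposition 1** (Ezra et al. 2023, Proposition 3.2, extending Feige 1998). *Fix $M>1$ and $0<\delta<1/e$. Given an integer $k$ and a family $\mathcal A$ of subsets of a finite set $U$, it is NP-hard to distinguish these two cases:*

- *(Yes) Some $k$ members of $\mathcal A$ cover $U$.*
- *(No) For every $\beta\le M$, any $\beta k$ members cover at most a fraction $1-e^{-\beta}+\delta$ of $U$.*

A *seed* is a fixed instance with $L$ locations whose objective $f_0(\mathbf n)$ is invariant under permutations of $\mathbf n$. Let $F_0$ be its relaxation. Any instance becomes a seed if each zone is split into $L!$ relabelled zones, and this changes neither $f_0(\mathbf 1)$ nor $F_0(\mathbf 1)$.

A *blow-up* of the seed has locations $\mathcal A\times[L]$. Each of its zones comes from a zone $i$ of the seed. Location $l$ is replaced by the nest $\mathcal A\times\{l\}$ with parameter $\mu$, whose members have attraction $Y_l^i$ or $0$. Taking $Z_{(A,l)}=Z_l$ in (1) shows that blow-ups have order $\mu$. They also inherit the bound $\rho$.

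**Theorem 2.** *Fix a seed and $0<\varepsilon<f_0(\mathbf 1)-F_0(\mathbf 1)$. Among its blow-ups, it is NP-hard to distinguish $f^*\ge f_0(\mathbf 1)$ from $f^*\le F_0(\mathbf 1)+\varepsilon$.*

*Proof.* Apply Proposition 1 with $M=L+1$ and $\delta=\varepsilon/(3L)$. Set $C=kL$. For each seed zone $i$ and each $\mathbf u\in U^L$, create a zone of demand $q_i/|U|^L$. In this zone, location $(A,l)$ has attraction $Y_l^i$ if $u_l\in A$, and zero otherwise. The size is polynomial because $L$ is fixed.

For a solution $S$, let $S_l=\{A:(A,l)\in S\}$, and let $n_l(u)$ count the members of $S_l$ that contain $u$. Then

$$f(S)=\mathbb E_{\mathbf u}\,f_0\big(n_1(u_1),\dots,n_L(u_L)\big).$$

In the Yes case, take every $S_l$ to be the cover. This gives $f(S)\ge f_0(\mathbf 1)$.

In the No case, let $\beta_l=|S_l|/k$, so that $\sum_l\beta_l\le L$. Form $S'$ by keeping each member of $S_l$ independently with probability $s$. The expected fraction of $U$ left uncovered is

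$$\mathbb E_u(1-s)^{n_l(u)}\ge\mathbb Ee^{-|S'|/k}-\delta\ge e^{-s\beta_l}-\delta.$$

Apply this with $s=\pi_l$, where $\boldsymbol\pi$ represents the seed in (3). The $u_l$ are independent, and both $\mathbb E_u(1-s)^{n_l(u)}$ and $e^{-s\beta_l}$ lie in $[0,1]$. Hence

$$1-f(S)=\mathbb E_{\boldsymbol\pi}\prod_l\mathbb E_{u_l}(1-\pi_l)^{n_l(u_l)}\ge\mathbb Ee^{-\boldsymbol\pi\cdot\boldsymbol\beta}-L\delta.$$

Thus $f(S)\le F_0(\boldsymbol\beta)+\varepsilon$. Finally, $F_0$ is symmetric, concave and nondecreasing, so $F_0(\boldsymbol\beta)\le F_0(\mathbf 1)$. ∎

The seed can be given rational data at an arbitrarily small cost in the gap. Zero attractions are also inessential. A location of attraction $\zeta$ captures $O(\zeta)$ on its own, so by submodularity replacing every zero by $\zeta$ changes $f$ by $O(m\zeta)$.

Below, we call a guarantee *optimal* if improving it by any constant is NP-hard. Such an improvement by a randomized algorithm would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

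## 4. Approximation Thresholds

It remains to find the worst gap between $f(O)$ and $F(\mathbf 1_O)$ over all models of order $\mu$.

### 4.1 Captured Demand

For an optimal set $O$ of size $C$, write $p_{ij}=P_j^i(\mathbf 1_O)$ and define

$$\bar\rho=\frac{\sum_iq_i\sum_{j\in O}p_{ij}^2}{\sum_iq_i\sum_{j\in O}p_{ij}}.$$

This Herfindahl-type index is the local share of the facility that a captured customer visits, averaged over captured customers. Our guarantee needs only this average.

**Theorem 3.** *On every instance of order $\mu$, Algorithm 1 satisfies*

$$\mathbb Ef(S)\ge\big(\alpha(\mu,\bar\rho)-\varepsilon\big)f^*.$$

*In particular, it has ratio $\alpha(\mu,\rho)-\varepsilon$ on $\mathrm{MCP}(\mu,\rho)$. The ratio $\alpha(\mu,\rho)$ is optimal, even with one nest and an independent competitor.*

*Proof.* We show that each facility separately retains enough of its share. Fix a zone and $j\in O$ with $p=P_j(\mathbf 1_O)>0$. By (2), $P_j(\mathbf n)$ is convex in the coordinates other than $n_j$. Jensen's inequality gives

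$$\mathbb EP_j(\mathbf N^O)\ge\mathbb EP_j(\mathbf 1_{O\setminus\{j\}}+N_j\mathbf e^j). \tag{5}$$

On the right, $Y_j$ is multiplied by $W_j$ and the other attractions are unchanged. The odds of choosing $j$ are

$$\frac{P_j}{1-P_j}=\frac{Y_j\,\partial_jG}{\sum_{k\ne j}Y_k\,\partial_kG}.$$

As $Y_j$ grows, $\partial_jG$ does not decrease, by convexity, and the denominator does not increase, by Property 2 of Remark 1. Multiplying $Y_j$ by $w\ge1$ therefore multiplies the odds by at least $w$. The new share is at least $wp/(1-p+wp)$, and this bound also holds for $w=0$. Since $W_j$ takes no value in $(0,1)$, inequality (5) yields

$$\mathbb EP_j(\mathbf N^O)\ge p\,\alpha(\mu,p).$$

For the same reason, $\alpha(\mu,p)=\mathbb E[W/(1+p(W-1))]$ is convex and nonincreasing in $p$. Summing and applying Jensen's inequality again,

$$F(\mathbf 1_O)\ge\sum_iq_i\sum_{j\in O}p_{ij}\,\alpha(\mu,p_{ij})\ge\alpha(\mu,\bar\rho)f^*.$$

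Theorem 1 gives the guarantee. On $\mathrm{MCP}(\mu,\rho)$, formula (2) gives $p_{ij}\le P_j^i(\mathbf e^j)\le\rho$, so $\bar\rho\le\rho$.

For hardness, take the seed with one zone, one location, $G=Y_0+Y_1$ and $Y_1=y$. It has $f_0(1)=\rho$ and $F_0(1)=\rho\,\alpha(\mu,\rho)$. Apply Theorem 2. ∎

### 4.2 Lost Demand with an Independent Competitor

A ratio for captured demand says little about $\ell^*$ when the firm can win most of the market. For this regime we use the convexity of $G$ in all coordinates at once. Fix a zone and a set $O$, and define

$$g(\mathbf n)=G(\mathbf Y[\mathbf n]),\qquad w_j(\mathbf n)=g(\mathbf n)P_j(\mathbf n).$$

Without an argument, $g$ and $w_j$ denote the values at $\mathbf 1_O$. Thus $g=w_0+\sum_{j\in O}w_j$.

**Lemma 3.** *On $\mathrm{MCP}(\mu,\rho)$, the function $w_0(\mathbf n)$ is nonincreasing, $w_0(\mathbf 0)=1$, and $0\le w_j\le y$ for $j\in O$. Moreover,*

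$$g(\mathbf N^O)\ge w_0+\sum_{j\in O}w_jW_j. \tag{6}$$

*Proof.* The quantity $w_j(\mathbf n)$ is $Y_j\partial_jG$ evaluated at $\mathbf Y[\mathbf n]$. It is continuous in $\mathbf n$ by (2), and nonincreasing in $n_k$ for $k\ne j$ by Remark 1. Our scaling gives $w_0(\mathbf 0)=1$. Therefore

$$w_j\le w_j(\mathbf e^j)=w_0(\mathbf e^j)\,\frac{P_j(\mathbf e^j)}{P_0(\mathbf e^j)}\le y.$$

Convexity and homogeneity give $G(\mathbf Y')\ge\nabla G(\mathbf Y[\mathbf 1_O])\cdot\mathbf Y'$ on the alternatives present. Taking $\mathbf Y'=\mathbf Y[\mathbf N^O]$ proves (6). ∎

For integers $n\ge0$, define

$$A_n=\frac1{1+ny},\qquad B_n=\mathbb E\,\frac1{1+y(W_1+\dots+W_n)},\qquad R_n=\frac{B_n}{A_n}.$$

For $0<\ell\le1$, let

$$\Lambda(\ell)=\sup\Big\{\sum_n\lambda_nB_n:\ \sum_n\lambda_nA_n\le\ell\Big\},$$

where $\boldsymbol\lambda$ ranges over finitely supported probability vectors.

**Theorem 4.** *On $\mathrm{MCP}(\mu,\rho)$ with an independent competitor, Algorithm 1 has expected lost demand at most $\Lambda(\ell^*)+\varepsilon$. For every $\ell\in(0,1)$ and all small $\varepsilon>0$, it is NP-hard to distinguish $\ell^*\le\ell$ from $\ell^*\ge\Lambda(\ell)-\varepsilon$. Hardness holds for nested logit models whose nests are common to all zones.*

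*Proof.* Let $O$ be optimal and fix a zone. Independence gives $w_0(\mathbf n)=1$, so $P_0(\mathbf n)=1/g(\mathbf n)$. By (6),

$$\mathbb EP_0(\mathbf N^O)\le\frac{R(\mathbf w)}g,\qquad\text{where}\quad R(\mathbf w)=\mathbb E\,\frac{1+\sum_{j\in O}w_j}{1+\sum_{j\in O}w_jW_j}.$$

We claim that $R$ is convex in each $w_j\ge0$ separately. Put $c=1+\sum_{k\in O\setminus\{j\}}w_k$ and $V=1+\sum_{k\in O\setminus\{j\}}w_kW_k$. Then

$$\frac{\partial^2R}{\partial w_j^2}=\mathbb E\,\frac{2W_j(cW_j-V)}{(V+w_jW_j)^3}.$$

Condition on $W_j$. The value $W_j=0$ contributes nothing. If $W_j\ge1$, then $cW_j-V$ and $(V+w_jW_j)^{-3}$ both decrease in $V$, so their conditional covariance is nonnegative. The first also has nonnegative conditional mean, because $\mathbb EV\le c$. This proves the claim.

Round each $w_j$ independently to $y$ with probability $w_j/y$, and to zero otherwise. Let $\nu$ count the coordinates rounded to $y$. Separate convexity gives $R(\mathbf w)\le\mathbb ER_\nu$. Define

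$$\lambda_n=\Pr(\nu=n)\,\frac{1+ny}g.$$

These weights sum to one because $1+y\,\mathbb E\nu=g$. They satisfy

$$\sum_n\lambda_nA_n=\frac1g=P_0(\mathbf 1_O),\qquad \sum_n\lambda_nB_n=\frac{\mathbb ER_\nu}g\ge\mathbb EP_0(\mathbf N^O).$$

Averaging $\boldsymbol\lambda$ over the zones shows that $1-F(\mathbf 1_O)\le\Lambda(\ell^*)$. Theorem 1 gives the guarantee.

For hardness, choose $\boldsymbol\lambda$ attaining $\Lambda(\ell)$ within $\varepsilon/2$, supported on $\{0,\dots,L\}$. The seed has one MNL zone for each $J\subseteq[L]$, of demand $\lambda_{|J|}/\binom L{|J|}$. Its attractions are $y$ on $J$ and zero on the other locations. By Lemma 1 it has order $\mu$, and

$$1-f_0(\mathbf 1)=\sum_n\lambda_nA_n,\qquad 1-F_0(\mathbf 1)=\sum_n\lambda_nB_n.$$

Its blow-ups are nested logit models with $L$ common nests. Apply Theorem 2. ∎

**Corollary 1.** *With an independent competitor, the optimal approximation factor for minimizing lost demand on $\mathrm{MCP}(\mu,\rho)$ is $R^*=\sup_nR_n$, and*

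$$\frac1{a_\mu}\le R^*\le\frac e{e-1}\max\{1,y\}.$$

*As $\rho\to0$, we have $\Lambda(\ell)\to\ell/(\ell+a_\mu(1-\ell))$.*

*Proof.* We have $\Lambda(\ell)\le R^*\ell$ and $\Lambda(A_n)\ge R_nA_n$. Lemma 3 gives $\ell^*\ge1/(1+Cy)$, so the additive error can be made an arbitrarily small multiple of $\ell^*$ in polynomial time. This proves the first claim.

Jensen's inequality gives $R_n\ge(1+ny)/(1+a_\mu ny)$, which tends to $1/a_\mu$. For the upper bound, let $Q\sim\mathrm{Bin}(n,1-1/e)$ count the nonzero terms among $W_1,\dots,W_n$. Then

$$R_n\le\mathbb E\frac{1+ny}{1+Qy}\le\max\{1,y\}\,\mathbb E\frac{1+n}{1+Q}\le\frac{\max\{1,y\}}{1-1/e}.$$

Finally, $\mathbb EW^2\le2$ gives

$$\Big|B_n-\frac1{1+a_\mu ny}\Big|\le\frac{y\sqrt{2n}}{1+a_\mu ny}\le\sqrt y.$$

So the points $(A_n,B_n)$ approach the stated increasing concave curve uniformly. Consecutive values of $A_n$ differ by at most $y$, and the limit follows. ∎

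The limit has a simple reading. When facilities are small, the best possible guarantee is a fraction $a_\mu$ of the optimal *odds* $f^*/(1-f^*)$.

### 4.3 Lost Demand with Shared Nests

Theorem 3 does not depend on whether the competitor is independent. For lost demand, dropping that assumption changes the order of the best guarantee.

**Theorem 5.** *Let $\mu>1$.*

*(a) For every $\delta\in(0,1)$ there is a constant $K=K(\mu,\rho,\delta)$ such that, on $\mathrm{MCP}(\mu,\rho)$, the expected lost demand of Algorithm 1 is at most*

$$\frac{(\ell^*)^{1/\mu}}{(1-\delta)\,e\,a_\mu}+K\ell^*+\varepsilon.$$

*Moreover $\ell^*\ge(1+Cy)^{-\mu}$, so one can ensure $\varepsilon\le\ell^*$ in polynomial time.*

*(b) For every sufficiently small $\ell>0$, it is NP-hard on $\mathrm{MCP}(\mu,\rho)$ to distinguish*

$$\ell^*\le\ell\qquad\text{from}\qquad\ell^*\ge\frac{\ell^{1/\mu}}{e\,(a_\mu+\ell^{1/\mu})}.$$

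*This holds for nested logit models with one rival facility in each nest.*

*Proof.* (a) Let $O$ be optimal, fix a zone, and put $p_0=P_0(\mathbf 1_O)=w_0/g$. We bound $P_0(\mathbf N^O)=w_0(\mathbf N^O)/g(\mathbf N^O)$ in three steps.

*Step 1: $p_0\ge g^{-\mu}$.* For $\mathbf x\in\mathbb R_+^{m+1}$, let

$$h(\mathbf x)=G(x_0^{1/\mu}Y_0,\dots,x_m^{1/\mu}Y_m)=-\ln\mathbb Ee^{-\boldsymbol\xi\cdot\mathbf x}.$$

By Hölder's inequality $h$ is concave. Hence $h^\mu$ is quasiconcave and homogeneous of degree one, and so it is superadditive where it is positive. At $\mathbf x=(1,\mathbf 1_O)$ this gives $h^\mu(\mathbf x+t\mathbf e^0)\ge h^\mu(\mathbf x)+t$. Differentiating at $t=0$ yields $g^{\mu-1}w_0\ge1$, as claimed. Since $g\le1+Cy$ by Lemma 3, the lower bound on $\ell^*$ also follows.

*Step 2: the numerator.* Let $D(J)=1-w_0(\mathbf 1_J)$, so that $D(\emptyset)=0$. The signs $\partial_{0j}G\le0$ and $\partial_{0jk}G\ge0$ show that $D$ is monotone and submodular. The support $J$ of $\mathbf N^O$ contains each element of $O$ independently with probability $1-1/e$. Adding the elements in a fixed order and comparing marginal gains gives $\mathbb ED(J)\ge(1-1/e)D(O)$. Since $\mathbf N^O\ge\mathbf 1_J$,

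$$\mathbb Ew_0(\mathbf N^O)\le e^{-1}+w_0.$$

*Step 3: the denominator.* Let $V$ be the right side of (6). Then $\mathbb EV\ge a_\mu g$ and $\sum_{j\in O}\mathbb E(w_jW_j)^2\le2yg$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $\mathbb Ee^{-s(V-\mathbb EV)}\le e^{s^2yg}$ for $s\ge0$. Markov's inequality with $s=\delta a_\mu/(2y)$ yields

$$\Pr\big(g(\mathbf N^O)<(1-\delta)a_\mu g\big)\le\exp\Big(-\frac{\delta^2a_\mu^2g}{4y}\Big)\le K_1g^{-\mu},$$

where $K_1$ depends only on $\mu,\rho,\delta$.

Combining the steps,

$$\mathbb EP_0(\mathbf N^O)\le\frac{e^{-1}+w_0}{(1-\delta)a_\mu g}+K_1g^{-\mu}\le\frac{p_0^{1/\mu}}{(1-\delta)e\,a_\mu}+\Big(\frac1{(1-\delta)a_\mu}+K_1\Big)p_0.$$

Average over the zones, use the concavity of $p\mapsto p^{1/\mu}$, and apply Theorem 1.

(b) Put $t=1/\ell-1$. Take a seed with one zone and

$$G(\mathbf Y)=\frac1L\sum_{l=1}^L(Y_0^\mu+Y_l^\mu)^{1/\mu},\qquad Y_1=\dots=Y_L=t^{1/\mu}.$$

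A single location wins a share of at most $t/L$, which is at most $\rho$ for large $L$. Direct calculation gives

$$P_0(\mathbf n)=\frac{\sum_l(1+tn_l)^{1/\mu-1}}{\sum_l(1+tn_l)^{1/\mu}}.$$

Thus $1-f_0(\mathbf 1)=\ell$. As $L\to\infty$, the law of large numbers and bounded convergence give

$$1-F_0(\mathbf 1)\longrightarrow\frac{\mathbb E(1+tN)^{1/\mu-1}}{\mathbb E(1+tN)^{1/\mu}}>\frac{e^{-1}}{1+t^{1/\mu}a_\mu}\ge\frac{\ell^{1/\mu}}{e\,(a_\mu+\ell^{1/\mu})}.$$

The last expression exceeds $\ell$ when $\ell$ is small. Fix a large $L$ and apply Theorem 2. ∎

## 5. Numerical Values and Comparison with GGX

Table 1 evaluates the series defining $\alpha(\mu,\rho)$. The classical constant appears only in the limits $\mu\to\infty$ and $\rho\to1$.

| | $\rho\to0$ | $\rho=0.1$ | $\rho=0.25$ | $\rho=0.5$ | $\rho\to1$ |
|---|---|---|---|---|---|
| $\mu=1$ (MNL) | 1 | 0.916 | 0.829 | 0.736 | 0.632 |
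| $\mu=1.5$ | 0.837 | 0.801 | 0.758 | 0.704 | 0.632 |
| $\mu=2$ | 0.773 | 0.752 | 0.724 | 0.687 | 0.632 |
| $\mu\to\infty$ | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 |

*Table 1. The optimal ratio for captured demand.*

For any fixed search radius, GGX starts from the greedy set and accepts only improving exchanges of bounded size. The next example, in the spirit of the curvature examples of Conforti and Cornuéjols (1984), shows that this cannot reach the threshold. Let

$$\varphi(k)=\frac{k^{1/\mu}}{1-\rho+\rho k^{1/\mu}},\qquad\kappa=2-\varphi(2)\in(0,1).$$

**Proposition 2.** *For every fixed $r$, greedy followed by improving exchanges of at most $r$ locations has worst-case ratio at most $(1-e^{-\kappa})/\kappa$ on $\mathrm{MCP}(\mu,\rho)$. This is strictly less than $\alpha(\mu,\rho)$.*

*Proof.* Use an independent competitor, one nest with parameter $\mu$, and attractions $y$ or $0$. A zone attracted by $k$ open locations yields the share $\rho\varphi(k)$.

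The locations are $s_1,\dots,s_C,o_1,\dots,o_C$. For a small $\delta>0$, put $u_t=(1-\kappa/C)^{t-1}+\delta$ and $\bar u=C^{-1}\sum_{t=1}^Cu_t$. As $C\to\infty$, $\bar u\to(1-e^{-\kappa})/\kappa+\delta<1$. For each pair $(t,j)$, create a zone of demand $u_t/C^2$ attracted by $s_t$ and $o_j$. For each $j$, add a zone of demand $(1-\bar u)/C$ attracted only by $o_j$.

Opening $\{s_t:t\in J\}$ and $k$ of the locations $o_j$ captures, in units of $\rho/C$,

$$\sum_{t\in J}u_t+k\Big(1-\frac\kappa C\sum_{t\in J}u_t\Big).$$

After $s_1,\dots,s_{t-1}$ are open, any $o_j$ gains at most $(1-\kappa/C)^{t-1}<u_t$. Greedy therefore opens $s_1,\dots,s_C$. Exchanging $k\le r$ of them loses at least $ku_C$ and gains at most $k((1-\kappa/C)^C+2r/C)$. For $C>2r/\delta$, no such exchange improves the solution. The method returns $\rho\bar u$, while the locations $o_j$ together capture $\rho$. Let $C\to\infty$ and then $\delta\to0$.

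For strictness, apply (3) to one zone with one location, so that $\rho\varphi(k)=1-\mathbb E(1-\pi)^k$. Then $\mathbb E\pi=\rho$, $\mathbb E\pi^2=\rho\kappa$, and

$$\alpha(\mu,\rho)=\mathbb E\Big[\frac\pi\rho\cdot\frac{1-e^{-\pi}}\pi\Big].$$

Under the law reweighted by $\pi/\rho$, the variable $\pi$ has mean $\kappa$. It is not constant, by its construction in Lemma 2. The function $(1-e^{-s})/s=\int_0^1e^{-st}\,dt$ is strictly convex, so Jensen's inequality finishes the proof. ∎

## 6. Conclusion

Once no single facility dominates a zone, correlation has a computational price, and the largest nest parameter determines it. One concave relaxation attains the optimal guarantee in each setting we considered. The assumption of an independent competitor has no effect on the ratio for captured demand. For lost demand, it separates a constant-factor guarantee from one of order $(\ell^*)^{1/\mu}$.

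These are worst-case results, and we have not tested Algorithm 1 on benchmark data. With shared nests, we determined the lost-demand guarantee only as $\ell^*\to0$, and an explicit formula for other values remains open. So does the exact worst-case ratio of GGX on $\mathrm{MCP}(\mu,\rho)$.
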